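\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\rec}{\mathrm{rec}}
\allowdisplaybreaks

\title{The Exact Price of Robustness of Makespan Rescheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schedules are often planned with nominal data and repaired later, when moving
assigned jobs is expensive. We study $P||C_{\max}$ on $m$ machines in the
two-stage model of Letsios, Mistry and Misener, where $k$ processing times may
change arbitrarily, the others by a factor at most $f$, and the number of
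machines may grow by $\delta$. They bound the price of robustness of
lexicographic planning by a product of order
$f(f+k)\frac{m+\delta}{m-k}$. We prove that the best price of any deterministic
approach that keeps the planned assignments is exactly
\[
k+(m+\delta-k)\,\frac{f^2}{f^2+m-1}
\]
whenever $m\geq3$, $2\leq k<m+\delta$ and $(m,k)\neq(3,2)$, and that a
polynomial-time algorithm attains it. In the remaining cases with $k<m+\delta$,
the formula is off by less than 1. We also determine the price of lexicographic
planning itself within an additive 1, and the best randomized price within a
constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A production or computing plan rarely meets the data it was made for. Jobs run
late, orders are added or withdrawn, and machines come and go. Two-stage robust
optimization with recovery \cite{Liebchen} models this situation by a planning
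stage, which sees only nominal data, and a recovery stage, which repairs the
plan once the true data are known.

We consider the makespan problem $P||C_{\max}$ in the setting of Letsios, Mistry
and Misener \cite{LMM}. Planning produces a schedule $S_{\init}$ for a nominal
instance $I_{\init}$ with $m$ machines. Recovery turns it into a schedule
$S_{\rec}$ for a perturbed instance $I_{\new}$. An assignment is \emph{binding}
if both its job and its machine survive, and recovery must keep every binding
assignment. We ask how much this restriction costs when the plan is chosen as
well as possible.

\paragraph{Uncertainty Set}
We use the set $\mathcal{U}(f,k,\delta)$ of \cite{LMM}. At most $k$
\emph{unstable} jobs are cancelled or change their length arbitrarily. Each other
job shrinks or grows by a factor at most $f$. Jobs may arrive, and machines may
fail or be activated, provided that at most $\bar m=m+\delta$ machines are
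available in the end.

\paragraph{Performance Guarantee}
The \emph{price of robustness} of an approach is the worst-case ratio between the
recovered makespan and the optimal makespan of $I_{\new}$. The main theorem of
\cite[Theorem~5]{LMM} states that, for $k<m$, a lexicographically optimal (LexOpt)
plan followed by greedy recovery has price at most
\begin{equation}
\label{eq:old}
2f\left(1+\left\lceil\frac{k}{m-k}\right\rceil\right)(f+k)
\left(1+\left\lceil\frac{\delta}{m}\right\rceil\right).
\end{equation}
The tightness examples in \cite{LMM} apply one type of perturbation at a time to
a LexOpt plan. They leave open whether the losses really multiply, and whether
another plan does better.

\paragraph{Related Work}
We know of no improvement of \eqref{eq:old} for this uncertainty set. A follow-up
paper carries lexicographic planning over to scheduling with bounded job starts
\cite{RoyalMail}. The closest other work is by Chaubey and Saule \cite{CS}, whose
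model without data replication is the case $k=\delta=0$ with no arrivals or
failures. They prove the deterministic lower bound $f^2m/(f^2+m-1)$, and the upper
bound $2f^2m/(2f^2+m-1)$ for Longest Processing Time first (LPT) \cite{Graham}.
Our deterministic lower bound extends their construction with identical jobs,
using unstable jobs as in the tightness examples of \cite{LMM}.

Much of robust scheduling uses a different benchmark, the best worst-case makespan
of a single schedule. Approximation algorithms are known for budgeted uncertainty
\cite{BJPR} and for explicit scenarios \cite{Feuerstein}. Alghouass et al.\
\cite{ABGM} trade this benchmark against nominal performance. For our benchmark,
they observe that unrestricted interval uncertainty forces ratios $\Omega(m)$
deterministically and $\Omega(\log m/\log\log m)$ with randomization. Stein and
Zhong \cite{SZ} treat an unknown number of machines, but with exact processing
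times and with bags of jobs that are assigned only in the second stage.

Several of our tools are standard. These are the next-fit decreasing rule of bin
packing \cite{BC}, truncation of job sizes at a threshold \cite{KRT}, local
optimality under single-job moves \cite{FH}, the charging argument for sorted
round robin (see, e.g., \cite{ARSW}), and majorization for weighted balls and bins
\cite{BFHM}.

\paragraph{Contributions and Paper Organization}
Define
\begin{equation}
\label{eq:R}
R(s,c)=s+(\bar m-s)\,\frac{f^2}{f^2+c}
\qquad\text{and}\qquad R^*=R(k,m-1).
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the optimal deterministic price
of robustness equals $R^*$ under the condition
\begin{equation}
\label{eq:range}
m\geq3,\qquad 2\leq k<\bar m,\qquad (m,k)\neq(3,2).
\end{equation}
The lower bound holds regardless of running time, and the matching algorithm is
polynomial. This algorithm does not try to balance the nominal loads. It cuts the
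sorted job list into consecutive blocks, each of which passes a test certifying
that no perturbation can overload it. The main step is to prove that $m$ blocks
always suffice.

Table~\ref{tab:results} lists our other results. For $1\leq k<m$, the price of the
LexOpt approach is at most $k+f^2\bar m/(m-k)$. Thus, the loss from enlarged
unstable jobs adds to the other losses, and the product \eqref{eq:old} is not
asymptotically tight. For example, with $m=100$, $k=10$, $f=2$ and $\delta=0$,
bound \eqref{eq:old} is $96$, whereas the LexOpt price and the optimal
deterministic price both equal $10+360/103<13.5$. Randomization goes below $R^*$:
if $f$ and $\delta/m$ are bounded, it tolerates $k=m^{1-\varepsilon}$ unstable jobs
at price $O(1/\varepsilon)$.

\begin{table}[t]
\centering\small
\caption{Price of robustness of different planning algorithms. Each lower bound
holds for the whole class in the last column. The quantity $\Psi$ is defined in
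\eqref{eq:psi}.}
\label{tab:results}
\begin{tabular}{lllll}
\toprule
Planning & Range & Upper bound & Lower bound & Class\\
\midrule
Algorithm~\ref{alg:plan} & \eqref{eq:range} & $R^*$ & $R^*$ & deterministic\\
Round robin & $k<\bar m$ & $<R^*+1$ & $R^*$ & deterministic\\
LexOpt & $k<m$ & \eqref{eq:lex} & $>\eqref{eq:lex}-1$ & det., nominally optimal\\
Shuffled round robin & all $k$ & $4\Psi$ & $\Psi/60$ & randomized\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:plan} presents the
planning algorithm and proves that it is feasible. Section~\ref{sec:rec} derives
all bounds on the price of robustness, and Section~\ref{sec:concl} lists what
remains open. Appendix~\ref{app:balls} proves two lemmas for the randomized bounds.

\section{Problem Definitions}
\label{sec:def}

We introduce notation for schedules (Section~\ref{sec:makespan}), recall LexOpt
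schedules (Section~\ref{sec:lexdef}), and specify the perturbations
(Section~\ref{sec:pert}).

\subsection{Makespan Scheduling Problem}
\label{sec:makespan}

The nominal instance has $m\geq2$ identical machines $M_1,\ldots,M_m$ and jobs
$\J=\{J_1,\ldots,J_n\}$ of lengths $p_1\geq\dots\geq p_n>0$. The words
\emph{longest} and \emph{shortest} refer to this order. For $A\subseteq\J$, let
$p(A)=\sum_{J_j\in A}p_j$. A schedule $S$ is a partition $(A_1,\ldots,A_m)$ of
$\J$ into possibly empty sets, and $C_{\max}(S)=\max_ip(A_i)$. List scheduling
places jobs one by one on a least loaded machine. Its makespan is at most the
average load plus the largest job length. LPT is list scheduling in non-increasing
order of length.

\subsection{LexOpt Scheduling Problem}
\label{sec:lexdef}

A schedule is \emph{LexOpt} if its non-increasingly sorted vector of loads is
lexicographically minimal. We call a schedule \emph{locally optimal} if
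\begin{equation}
\label{eq:local}
p(A_\ell)\geq p(A_i)-p_j\qquad\text{for all $i,\ell$ and all $J_j\in A_i$}.
\end{equation}
LexOpt schedules are locally optimal \cite[Lemma~5]{LMM}, since moving a violating
job to $M_\ell$ would decrease the sorted vector. So are LPT schedules, since the
shortest job of $A_i$ is placed last, when $M_i$ is least loaded.

\subsection{Perturbations}
\label{sec:pert}

Fix a real $f\geq1$ and integers $k,\delta\geq0$, and recall that
$\bar m=m+\delta$.

\begin{definition}
An instance $I_{\new}$ belongs to $\mathcal{U}(f,k,\delta)$ if it arises from
$I_{\init}$ as follows.
\begin{itemize}
\item Each $J_j\in\J$ receives a length $\hat p_j\geq0$, where $0$ means
cancellation. There is a set $U\subseteq\J$ of at most $k$ \textbf{unstable} jobs
such that $p_j/f\leq\hat p_j\leq fp_j$ for every \textbf{stable} job $J_j\notin U$.
\item Any number of new jobs, of any lengths, arrive.
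\item Machines fail or are activated, leaving $\hat m$ machines with
$1\leq\hat m\leq\bar m$.
\end{itemize}
\end{definition}

Our lower bounds use neither arrivals nor failures. Hence, all results also hold
if these events are forbidden, or if arrivals count towards $k$.

Throughout, $T$ is the optimal makespan of $I_{\new}$, which we assume positive,
and $\hat p(A)=\sum_{J_j\in A}\hat p_j$. No job of $I_{\new}$ is longer than $T$,
and their total length is at most $\hat mT$. In particular,
\begin{equation}
\label{eq:opt}
\hat p_j\leq T\quad\text{for all }J_j\in\J,\qquad \hat p(\J)\leq\bar mT.
\end{equation}
An \emph{approach} consists of a planning algorithm, which may know $f,k,\delta$,
and a recovery algorithm that keeps all binding assignments. Its price of
robustness is the supremum of $C_{\max}(S_{\rec})/T$ over all nominal instances
with $m$ machines and all $I_{\new}\in\mathcal{U}(f,k,\delta)$. For a randomized
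approach, $I_{\new}$ does not depend on the random choices, and the numerator is
$\E[C_{\max}(S_{\rec})]$.

The price never exceeds $\bar m$. If $k\geq\bar m$, every deterministic approach
has price exactly $\bar m$: among $m\bar m$ unit jobs, some $\bar m$ share a
machine, and these may receive a common, arbitrarily large length while $\delta$
machines are activated. We therefore assume $k<\bar m$, except in
Section~\ref{sec:rand}.

\section{Block Planning Algorithm (Stage 1)}
\label{sec:plan}

In this section we assume \eqref{eq:range}. We define safe job sets and an
algorithm that splits $\J$ into such sets (Section~\ref{sec:alg}). Then we show
that it needs at most $m$ of them (Section~\ref{sec:feas}).

\subsection{Algorithm Description}
\label{sec:alg}

Let
\begin{equation}
\label{eq:x}
x=R^*-k>0,\qquad\text{so that}\qquad f^2(\bar m-R^*)=(m-1)x.
\end{equation}
For $A\subseteq\J$ and $t>0$, the \emph{truncated load} of $A$ is
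$w_t(A)=\sum_{J_j\in A}\min\{p_j,t\}$. As $t$ grows, $w_t(A)$ does not decrease
and $w_t(A)/t$ does not increase. Let $A^{-s}$ be $A$ without its $s$ shortest
jobs. Let $r_b(A)$ be the total nominal length of $\J\setminus A$ without its $b$
longest jobs. In both cases, all jobs are deleted if there are too few.

\begin{definition}[Safe Set]
A \textbf{witness} for $A\subseteq\J$ is a pair $(b,t)$, with
$b\in\{0,\ldots,k\}$ and $t>0$, such that
\begin{align}
w_t\big(A^{-(k-b)}\big)&>(x+b)\,t, \tag{W1}\label{eq:W1}\\
r_b(A)&<(m-1)\,x\,t. \tag{W2}\label{eq:W2}
\end{align}
The set $A$ is \textbf{safe} if it has no witness.
\end{definition}

A witness stands for a perturbation with $T=ft$ that has $k-b$ unstable jobs
inside $A$ and $b$ outside. Condition \eqref{eq:W1} is needed for $A$ to grow
beyond $R^*T$. Condition \eqref{eq:W2} is needed for the other jobs to fit in the
remaining capacity. Lemma~\ref{lem:safe} will make this precise.

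\begin{lemma}
\label{lem:witness}
Let $A\subseteq\J$.
\begin{enumerate}
\item If $(b,t)$ is a witness for $A$, then $w_t(A^{-k})>xt$. In particular,
$|A|>k$.
\item If $(b,t)$ is a witness for $A$ and the shortest job of $A$ has length $y$,
then $w_t(A)>(x+b)t+(k-b)\min\{y,t\}$.
\item Whether $A$ is safe can be decided with $O(kn)$ arithmetic operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting $b$ more jobs from $A^{-(k-b)}$ lowers its truncated load by at most
$bt$, which gives the first claim. Restoring the $k-b$ deleted jobs gives the
second. For the third, fix $b$. Condition \eqref{eq:W2} says that $t>\tau$, where
$\tau=r_b(A)/((m-1)x)$. The function $t\mapsto w_t(A^{-(k-b)})/t$ is continuous
and non-increasing. So a witness $(b,t)$ exists exactly when the limit of this
function as $t\downarrow\tau$ exceeds $x+b$. The limit is the value at $\tau$ if
$\tau>0$, and it is $|A^{-(k-b)}|$ if $\tau=0$.
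\end{proof}

Algorithm~\ref{alg:plan} is next-fit decreasing with safety in place of a bin
capacity. Safety is always tested with respect to the whole job set $\J$.

\begin{algorithm}[h]
\caption{Block Planning}
\label{alg:plan}
\begin{algorithmic}[1]
\State Set $i=1$ and $A_1=\emptyset$.
\For{$j=1,\ldots,n$}
\If{$A_i\cup\{J_j\}$ is safe}
\State Add $J_j$ to $A_i$.
\Else
\State Increase $i$ by one and open the block $A_i=\{J_j\}$.
\EndIf
\EndFor
\State Assign each block $A_i$ to machine $M_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Number of Blocks}
\label{sec:feas}

Different blocks may be closed by witnesses with very different thresholds $t$.
The next proof needs to compare only two of them, those of the first block and of
the lightest other block.

\begin{theorem}
\label{thm:feasible}
Under \eqref{eq:range}, Algorithm~\ref{alg:plan} partitions $\J$ into at most $m$
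safe sets, using $O(kn^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Singletons are safe by Lemma~\ref{lem:witness}.1, so every block is safe. The
running time follows from Lemma~\ref{lem:witness}.3. Condition \eqref{eq:range}
gives $(m-2)(k-1)\geq2$, that is,
\begin{equation}
\label{eq:mk}
(m-1)(k-1)\geq k+1.
\end{equation}

Assume that block $A_{m+1}$ is opened. For $\ell=1,\ldots,m$, let $e_\ell$ be the
first job of $A_{\ell+1}$ and $y_\ell$ its length. The set
$A_\ell^+=A_\ell\cup\{e_\ell\}$ has a witness $(b_\ell,t_\ell)$, and thus
$|A_\ell|\geq k$. Choose $i\in\{2,\ldots,m\}$ with minimum $p(A_i)$, and let
$P=p(A_i)$. We will contradict \eqref{eq:W2} for $A_i^+$.

\medskip\noindent\emph{Step 1: The first block.}
Let $z=\max\{t_1,y_1\}$ and $D=(A_1^+)^{-k}$. Lemma~\ref{lem:witness}.1 gives
$w_{t_1}(D)>xt_1$, and hence $|D|>x$. If $z=y_1$, then all jobs of $D$ have length
at least $z$, so $w_z(D)=|D|z$. For either value of $z$, we get $w_z(D)>xz$. The
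set $A_1\setminus D$ consists of $k-1$ jobs of length at least $y_1$. Since
$w_u(D)/u$ is non-increasing in $u$,
\begin{equation}
\label{eq:first}
w_u(A_1)>xu+(k-1)\min\{u,y_1\}\qquad\text{for all }0<u\leq z.
\end{equation}
The jobs outside $A_1^+$ have total length at least $(m-1)P-y_1$, and none is
longer than $y_1$. By \eqref{eq:W2} for $A_1^+$,
\[
(m-1)P-(k+1)y_1\leq r_{b_1}(A_1^+)<(m-1)xz.
\]
Using \eqref{eq:mk}, and then \eqref{eq:first} with $u=z$, we obtain
\begin{equation}
\label{eq:Pupper}
P<xz+(k-1)y_1<w_z(A_1).
\end{equation}

\medskip\noindent\emph{Step 2: The lightest other block.}
Write $(b,t)=(b_i,t_i)$ and $\eta=\min\{t,y_i\}$, and let
\[
Q=(x+b)t+(k-b-1)\eta=xt+b(t-\eta)+(k-1)\eta.
\]
By Lemma~\ref{lem:witness}.2, $w_t(A_i)=w_t(A_i^+)-\eta>Q$. Block $A_i$ contains a
job of length at least $y_i$, and truncation at $t$ shortens this job by at least
$y_i-\eta\geq0$. Therefore,
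\begin{equation}
\label{eq:Plower}
P>Q+(y_i-\eta)\geq Q\geq xt+(k-1)\eta.
\end{equation}

\medskip\noindent\emph{Step 3: Combining the two blocks.}
We claim that
\begin{equation}
\label{eq:transfer}
w_t(A_1)>xt+(k-1)\eta.
\end{equation}
If $t\leq z$, this follows from \eqref{eq:first}, because $y_1\geq y_i$. If $t>z$,
then $w_t(A_1)\geq w_z(A_1)>P$ by \eqref{eq:Pupper}, and the claim follows from
\eqref{eq:Plower}.

As $|A_1|\geq k\geq b$, the $b$ longest jobs outside $A_i^+$ belong to $A_1$. The
other jobs of $A_1$ have total length at least $w_t(A_1)-bt$. The set
$\J\setminus A_i^+$ also contains the $m-2$ blocks $A_\ell$ with
$\ell\in\{2,\ldots,m\}\setminus\{i\}$, except possibly for the job $e_i$. By
\eqref{eq:Plower} and $m\geq3$, these contribute at least
$(m-2)P-y_i\geq(m-2)Q-\eta$. Hence,
\begin{align*}
r_b(A_i^+)&\geq w_t(A_1)-bt+(m-2)Q-\eta\\
&>xt+(k-1)\eta-bt+(m-2)Q-\eta &&[\text{by \eqref{eq:transfer}}]\\
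&=(m-1)xt+(m-3)\,b\,(t-\eta)+\big((m-1)(k-1)-b-1\big)\eta\\
&\geq(m-1)xt. &&[\text{by \eqref{eq:mk}}]
\end{align*}
The last step also uses $m\geq3$, $t\geq\eta$ and $b\leq k$. This contradicts
\eqref{eq:W2} for $A_i^+$.
\end{proof}

\section{Recovery with Binding Decisions (Stage 2)}
\label{sec:rec}

After recalling the recovery algorithm (Section~\ref{sec:recalg}), we determine
the optimal deterministic price (Section~\ref{sec:main}). We then analyze LexOpt
and round-robin planning (Section~\ref{sec:lex}) and randomized planning
(Section~\ref{sec:rand}).

\subsection{Recovery Algorithm Description}
\label{sec:recalg}

All our upper bounds use the recovery algorithm of \cite{LMM}. It keeps the
binding assignments. The remaining \emph{free} jobs, which are new or come from
failed machines, are added on top by LPT. As in \cite{LMM}, Graham's argument
\cite{Graham} takes care of the free jobs.

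\begin{lemma}
\label{lem:free}
Let $S_{\init}=(A_1,\ldots,A_m)$ and $L=\max_i\hat p(A_i)$. Then
$C_{\max}(S_{\rec})\leq\max\{L,(2-1/\bar m)T\}$. Moreover,
$2-1/\bar m\leq R(s,c)$ whenever $1\leq s\leq\bar m$ and $0\leq c\leq m-1$.
\end{lemma}

\begin{proof}
A machine without free jobs has load at most $L$. On any other machine, let $q$ be
the length of the last free job. The machine was least loaded when this job was
placed, so its final load is at most
$(\hat mT-q)/\hat m+q\leq(2-1/\bar m)T$. Finally,
$R(s,c)\geq R(1,m-1)\geq1+(\bar m-1)/m\geq2-1/\bar m$.
\end{proof}

\subsection{Optimal Deterministic Price}
\label{sec:main}

We begin with the lower bound, which does not need \eqref{eq:range}.

\begin{theorem}
\label{thm:lower}
For $0\leq k<\bar m$, every deterministic approach has price of robustness at
least $R^*$.
\end{theorem}

\begin{proof}
Take $mN$ unit jobs, where $N>k$, and select $N$ jobs that the plan puts on the
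same machine. Give $k$ of them the length
\[
H=\frac{f(N-k)+(m-1)N/f}{\bar m-k},
\]
give the other $N-k$ the length $f$, and give all unselected jobs the length
$1/f$. Activate $\delta$ machines. The recovered makespan is at least $kH+f(N-k)$.
Placing the $k$ unstable jobs alone, and list scheduling the rest on $\bar m-k$
machines, shows that $T\leq H+f$. As $N\to\infty$,
\[
\frac{kH+f(N-k)}{H+f}\longrightarrow k+(\bar m-k)\frac{f}{f+(m-1)/f}=R^*.
\qedhere
\]
\end{proof}

The matching upper bound treats all perturbation types in a single argument.

\begin{lemma}
\label{lem:safe}
If $A\subseteq\J$ is safe, then $\hat p(A)\leq R^*T$ for every
$I_{\new}\in\mathcal{U}(f,k,\delta)$.
\end{lemma}

\begin{proof}
Suppose that $\hat p(A)>R^*T=(k+x)T$. Let $a=|A\cap U|$, $b=k-a$ and $t=T/f$. By
\eqref{eq:opt}, a stable job satisfies
$\hat p_j\leq\min\{fp_j,T\}=f\min\{p_j,t\}$. Among all ways to delete $a$ jobs from
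$A$, deleting the shortest ones leaves the largest truncated load. Hence,
\[
(k+x)ft<\hat p(A)\leq aft+f\,w_t(A\setminus U)\leq aft+f\,w_t(A^{-a}),
\]
which is \eqref{eq:W1}. At most $b$ unstable jobs lie outside $A$. By
\eqref{eq:opt} and \eqref{eq:x},
\[
r_b(A)\leq p\big(\J\setminus(A\cup U)\big)\leq f\,\hat p(\J\setminus A)
<f(\bar m-R^*)T=(m-1)xt,
\]
which is \eqref{eq:W2}. So $(b,t)$ is a witness for $A$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $f\geq1$, $\delta\geq0$, $m\geq3$, $2\leq k<m+\delta$ and $(m,k)\neq(3,2)$.
Under $\mathcal{U}(f,k,\delta)$ uncertainty, the smallest price of robustness of a
deterministic approach is exactly
\[
R^*=k+(m+\delta-k)\,\frac{f^2}{f^2+m-1}.
\]
It is attained in polynomial time by Algorithm~\ref{alg:plan} with LPT recovery.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:feasible}, Algorithm~\ref{alg:plan} returns a schedule in which
every machine has a safe job set. Lemmas~\ref{lem:safe} and~\ref{lem:free} give
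$C_{\max}(S_{\rec})\leq R^*T$. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

Neither $k\geq2$ nor $m\geq3$ can be dropped. Let $f=1$. Among $m+1$ unit jobs,
two share a machine, and activating one machine or cancelling a third job yields
ratio $2$. This exceeds $R^*=1+1/m$ for $(k,\delta)=(0,1)$, and $R^*=2-1/m$ for
$(k,\delta)=(1,0)$. Next, let $m=2$ and $\bar m=k+1$. Among $2k+1$ unit jobs, some
$k+1$ share a machine, and cancelling the others yields ratio $k+1>R^*=k+1/2$ on
$\bar m$ machines.

\subsection{LexOpt and Round-Robin Planning}
\label{sec:lex}

Algorithm~\ref{alg:plan} needs the parameters $f,k,\delta$, and we claim no
guarantee better than $R^*$ for its nominal makespan. The plans in this subsection
do not use the parameters, and are optimal or $2$-approximate for the nominal
instance. Their analysis rests on the following volume bound.

\begin{lemma}
\label{lem:volume}
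Let $A\subseteq\J$ and $s,c\geq0$. If
$f^2\hat p(\J\setminus A)\geq c\,(\hat p(A)-sT)$, then $\hat p(A)\leq R(s,c)\,T$.
\end{lemma}

\begin{proof}
The hypothesis and \eqref{eq:opt} give
$(1+c/f^2)(\hat p(A)-sT)\leq\hat p(\J)-sT\leq(\bar m-s)T$.
\end{proof}

\begin{theorem}
\label{thm:lex}
Let $0\leq k<m$.
\begin{enumerate}
\item Planning with locally optimal schedules, in particular with LexOpt or LPT,
has price of robustness at most
\begin{equation}
\label{eq:lex}
\max\{R^*,\,R(1,m-k-1)\}.
\end{equation}
\item Every deterministic approach whose plan always has minimum nominal makespan
has price at least $\max\{R^*,R(0,m-k-1)\}$. This differs from \eqref{eq:lex} by
less than $1$.
\item If $k\geq2$ and $m-k\geq2f^2(\bar m-1)/(m-1)$, then LexOpt and LPT have price
exactly $R^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Fix a nonempty set $A_i$ and let $a=|A_i\cap U|$. Let $W=A_i\cap U$ if $a\geq1$,
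and let $W$ consist of any one job of $A_i$ otherwise. Then $s=|W|=\max\{a,1\}$,
and all jobs of $A_i\setminus W$ are stable. At least $c=m-1-(k-a)$ other machines
$M_\ell$ have no unstable job. Since $W\neq\emptyset$, \eqref{eq:local} shows that
each of them satisfies
\[
f^2\hat p(A_\ell)\geq f\,p(A_\ell)\geq f\,p(A_i\setminus W)
\geq\hat p(A_i\setminus W)\geq\hat p(A_i)-sT.
\]
By Lemma~\ref{lem:volume}, $\hat p(A_i)\leq R(s,c)T$. For $a=0$, the factor is
$R(1,m-k-1)$. For $1\leq a\leq k$, put $d=f^2+m-k-1>0$. The factor is then
\[
R(a,m-k-1+a)=a-f^2+\frac{f^2(\bar m+d)}{d+a}.
\]
This is convex in $a$, so it is largest at $a=1$ or $a=k$. These two values are
$R(1,m-k)\leq R(1,m-k-1)$ and $R^*$. Lemma~\ref{lem:free} completes the argument.

2. Take $k$ jobs of length $N\geq2$ and $(m-k)N$ unit jobs. In a minimum makespan
schedule all loads equal $N$, so $m-k$ machines hold $N$ unit jobs each. Cancel the
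long jobs, stretch the unit jobs of one machine to $f$, shrink the others to $1/f$,
and activate $\delta$ machines. The recovered makespan is at least $fN$, and list
scheduling gives $T\leq N(f+(m-k-1)/f)/\bar m+f$. Letting $N\to\infty$ gives the
lower bound $R(0,m-k-1)$, and Theorem~\ref{thm:lower} gives $R^*$. Finally,
$R(1,c)-R(0,c)=c/(f^2+c)<1$.

3. From \eqref{eq:R},
\[
R^*-R(1,m-k-1)=\frac{1}{f^2+m-1}
\left((k-1)(m-1)-\frac{kf^2(\bar m-1)}{f^2+m-k-1}\right).
\]
By the hypothesis, the subtracted fraction is at most $k(m-1)/2\leq(k-1)(m-1)$. So
\eqref{eq:lex} equals $R^*$, which matches Theorem~\ref{thm:lower}.
\end{proof}

For $k\geq1$, bound \eqref{eq:lex} is at most $k+f^2\bar m/(m-k)$, while
\eqref{eq:old} is at least $2(f^2+fk)\bar m/(m-k)$. The gain is thus at least a
factor $2$, and it is unbounded. For instance, if $f=2$, $k=m/2$ and $\delta=m^2$,
then \eqref{eq:old} is $\Theta(m^2)$ and the LexOpt price is $\Theta(m)$.

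By Theorem~\ref{thm:lex}.2, nominal optimality forces a dependence on $m-k$. A
simple plan avoids it. \emph{Round robin} assigns the jobs
$J_i,J_{i+m},J_{i+2m},\ldots$ to $M_i$.

\begin{theorem}
\label{thm:rr}
For $m\geq2$ and $0\leq k<\bar m$, round-robin planning has price of robustness at
most
\[
R(k+1,m-1)=R^*+\frac{m-1}{f^2+m-1}<R^*+1.
\]
\end{theorem}

\begin{proof}
Fix $i$. To each $J_j\in A_i$ with $j>i$, associate the window
$\{J_{j-m+1},\ldots,J_j\}$. These windows are disjoint. Call a job of $A_i$
\emph{exceptional} if it is $J_i$ or if its window meets $U$. At most $k+1$ jobs are
exceptional, so the others have total perturbed length at least
$\hat p(A_i)-(k+1)T$. If $J_j$ is not exceptional, then each of the $m-1$ other jobs
$J_h$ in its window lies outside $A_i$ and satisfies
$f^2\hat p_h\geq fp_h\geq fp_j\geq\hat p_j$. Summing gives
\[
f^2\hat p(\J\setminus A_i)\geq(m-1)\big(\hat p(A_i)-(k+1)T\big).
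\]
Now apply Lemmas~\ref{lem:volume} and~\ref{lem:free}.
\end{proof}

With $f=1$ and $k=\delta=0$, this is the familiar nominal guarantee $2-1/m$.
Together with Theorem~\ref{thm:lower}, Theorem~\ref{thm:rr} places the optimal
deterministic price in $[R^*,R^*+1)$ for all $m\geq2$ and $k<\bar m$.

\subsection{Randomized Planning}
\label{sec:rand}

The adversary in Theorem~\ref{thm:lower} must know which jobs share a machine, and
a random plan hides this. \emph{Shuffled round robin} splits the sorted job list
into consecutive groups $G_1,G_2,\ldots$ of $m$ jobs. The last group is padded with
stable dummy jobs of length zero. Each group is assigned to the machines by an
independent, uniformly random bijection.

Let $\beta(s)$ be the expected maximum load when $s$ unit balls are thrown
independently and uniformly into $m$ bins. The function $\beta$ is non-decreasing,
and $s/m\leq\beta(s)\leq s$. For any $k\geq0$, define
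\begin{equation}
\label{eq:psi}
\Psi=\min\left\{\beta(\bar m),\ \beta(k)+\frac{f^2\bar m}{m}\right\}\geq1.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:balls}.

\begin{lemma}
\label{lem:ballsup}
Give the jobs fixed weights $u_j\in[0,1]$ whose sum is at most an integer $s$.
Under shuffled round robin, the expected maximum weight on a machine is at most
$\beta(s)$.
\end{lemma}

\begin{lemma}
\label{lem:ballslow}
Let $c,s\geq1$ be integers, and fix any assignment of $2mc$ jobs to $m$ machines.
Mark the jobs obtained in $s$ independent uniform draws with replacement. The
expected maximum number of marked jobs on a machine is at least
$\min\{c,\beta(s)\}/5$.
\end{lemma}

\begin{theorem}
\label{thm:rand}
For all $m\geq2$, $f\geq1$ and $k,\delta\geq0$, shuffled round robin has price of
robustness at most $4\Psi$, and every randomized approach has price at least
$\Psi/60$.
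\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $L=\max_i\hat p(A_i)$. Lemma~\ref{lem:ballsup} with $u_j=\hat p_j/T$ gives
$\E[L]\leq\beta(\bar m)T$. Applied to the unstable jobs only, it shows that their
maximum load has expectation at most $\beta(k)T$.

Consider a stable job $J_j\in G_g$ with $g\geq2$. It satisfies $\hat p_j\leq T$,
and $\hat p_j\leq f^2\hat p_h$ for every stable $J_h\in G_{g-1}$. Hence,
\[
m\,\hat p_j\leq f^2\hat p(G_{g-1})+|U\cap G_{g-1}|\,T.
\]
A machine has one job from each group, so its stable load is always at most
$T+(f^2\bar m+k)T/m$. As $k/m\leq\beta(k)$ and $1\leq f^2\bar m/m$, we get
$\E[L]\leq2(\beta(k)+f^2\bar m/m)T$. Thus $\E[L]\leq2\Psi T$, and
Lemma~\ref{lem:free} gives $\E[C_{\max}(S_{\rec})]\leq\E[L]+2T\leq4\Psi T$.

\medskip\noindent\emph{Lower bound.}
We take $n=2mc$ unit jobs, mark jobs as in Lemma~\ref{lem:ballslow} independently
of the plan, and activate $\delta$ machines. The lemma holds for every fixed plan,
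and hence for a random one. By averaging, a lower bound on the expected ratio then
holds for some fixed set of marked jobs.

First, let $s=c=\min\{k,\bar m\}$ and give the marked jobs length $n$. They fit on
distinct machines, so $T\leq2n$. The price is therefore at least
$\min\{\beta(k),\beta(\bar m)\}/10$. For $k=0$ this bound is trivial.

Second, let $s=\bar m$ and $c=\lceil f^2\bar m/m\rceil$, so that $n\leq4f^2\bar m$.
Give the marked jobs length $f$ and the others length $1/f$. All jobs are stable,
and $T\leq f+\lceil n/\bar m\rceil/f\leq6f$. The price is therefore at least
$\min\{f^2\bar m/m,\beta(\bar m)\}/30$.

The two minima add up to at least $\Psi$, so one of them is at least $\Psi/2$.
\end{proof}

If $k\leq m^{1-\varepsilon}$, some bin receives at least $r$ of $k$ balls with
probability at most $m\binom{k}{r}m^{-r}\leq m^{1-\varepsilon r}/r!$. Hence
$\beta(k)\leq1/\varepsilon+2$, and the randomized price is
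$O(1/\varepsilon+f^2\bar m/m)$. Every deterministic approach pays more than $k$.

\section{Conclusion}
\label{sec:concl}

When planned assignments are binding, the best deterministic price of robustness
for $P||C_{\max}$ is $R^*$ throughout the range \eqref{eq:range}. In this range,
instances with identical jobs are already the hardest to plan for. LexOpt planning
is much more robust than \eqref{eq:old} suggests, and the guarantee needs only local
optimality, which LPT also provides.

For $k\leq1$, for $m=2$, and for $(m,k)=(3,2)$, we determine the optimal
deterministic price only within an additive 1. The formula $R^*$ can fail in the
first two cases, and we do not know whether it holds in the third. We also leave
open the exact randomized price, and the price of the flexible recovery of
\cite{LMM}, which may change a bounded number of binding assignments.

\begin{thebibliography}{99}
\small

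\bibitem{ABGM}
Y.~Alghouass, E.~Balkanski, V.~Goyal, N.~Megow.
A consistency--robustness framework for robust optimization: Integrating
predictions into robust scheduling. arXiv:2608.00848, 2026.

\bibitem{ARSW}
H.~Aziz, G.~Rauchecker, G.~Schryen, T.~Walsh.
Algorithms for max-min share fair allocation of indivisible chores.
In \emph{AAAI}, 2017.

\bibitem{BC}
B.~S. Baker, E.~G. Coffman, Jr.
A tight asymptotic bound for next-fit-decreasing bin-packing.
\emph{SIAM Journal on Algebraic and Discrete Methods} 2, 1981.

\bibitem{BFHM}
P.~Berenbrink, T.~Friedetzky, Z.~Hu, R.~Martin.
On weighted balls-into-bins games.
\emph{Theoretical Computer Science} 409, 2008.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BJPR}
M.~Bougeret, K.~Jansen, M.~Poss, L.~Rohwedder.
Approximation results for makespan minimization with budgeted uncertainty.
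arXiv:1905.08592, 2019.

\bibitem{CS}
M.~Chaubey, E.~Saule.
Replicated data placement for uncertain scheduling.
In \emph{IPDPS Workshops}, 2015. See also M.~Chaubey, \emph{Data Replication for
Coping with Uncertainty in Scheduling}, M.S. thesis, University of North Carolina
at Charlotte, 2014.

\bibitem{Feuerstein}
E.~Feuerstein, A.~Marchetti-Spaccamela, F.~Schalekamp, R.~Sitters,
S.~van der Ster, L.~Stougie, A.~van Zuylen.
Minimizing worst-case and average-case makespan over scenarios.
\emph{Journal of Scheduling} 20, 2017.

\bibitem{FH}
G.~Finn, E.~Horowitz.
A linear time approximation algorithm for multiprocessor scheduling.
\emph{BIT} 19, 1979.

\bibitem{Graham}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics} 17, 1969.

\bibitem{KRT}
J.~Kleinberg, Y.~Rabani, \'E.~Tardos.
Allocating bandwidth for bursty connections.
\emph{SIAM Journal on Computing} 30, 2000.

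\bibitem{RoyalMail}
D.~Letsios, J.~T. Bradley, Suraj G, R.~Misener, N.~Page.
Approximate and robust bounded job start scheduling for Royal Mail delivery
offices. arXiv:1912.06862, 2019.

\bibitem{LMM}
D.~Letsios, M.~Mistry, R.~Misener.
Exact lexicographic scheduling and approximate rescheduling.
\emph{European Journal of Operational Research} 290, 2021. arXiv:1805.03437.

\bibitem{Liebchen}
C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, S.~Stiller.
The concept of recoverable robustness, linear programming recovery, and railway
applications. In \emph{Robust and Online Large-Scale Optimization}, Springer, 2009.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}, 2nd edition.
Springer, 2011.

\bibitem{SZ}
C.~Stein, M.~Zhong.
Scheduling when you do not know the number of machines.
\emph{ACM Transactions on Algorithms} 16, 2020.

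\end{thebibliography}

\appendix

\section{Balls-into-Bins Lemmas}
\label{app:balls}

We use two standard facts. First, a symmetric convex function $\Phi$ on
$\mathbb{R}^m$ satisfies $\Phi(y)\geq\Phi(v)$ whenever $y$ \emph{majorizes} $v$
\cite[Chapter~3]{MOA}. This means that the two vectors have equal sums and that,
for each $r$, the $r$ largest entries of $y$ sum to at least the $r$ largest
entries of $v$. Second, let $Z$ be a bounded function of independent random
variables $X_1,\ldots,X_s$, and let $Z_r$ be a bounded function of all of them
except $X_r$. The Efron--Stein inequality gives
$\operatorname{Var}Z\leq\sum_r\E[(Z-Z_r)^2]$ \cite[Theorem~3.1]{BLM}.

\begin{proof}[Proof of Lemma~\ref{lem:ballsup}]
Consider one group, with weight vector $v\in\mathbb{R}^m$, and condition on the
vector $\lambda$ of machine weights due to all other groups. For a uniformly random
permutation $\pi$, the function
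\[
\Phi(y)=\E_\pi\Big[\max_i\,(\lambda_i+y_{\pi(i)})\Big]
\]
is symmetric and convex. With a random bijection, the expected maximum weight is
$\Phi(v)$. Suppose instead that the jobs of the group choose machines independently
and uniformly, and let $Y$ be the resulting vector of weights. The $r$ heaviest jobs
occupy at most $r$ machines, so $Y$ majorizes $v$. The distribution of $Y$ is
invariant under permutations, so the expected maximum weight becomes
$\E[\Phi(Y)]\geq\Phi(v)$.

After making this replacement in every group, all jobs are assigned independently.
The expected maximum weight is a convex function of $(u_j)_j$. Over the polytope
given by $0\leq u_j\leq1$ and $\sum_ju_j\leq s$, it is thus maximized at a vertex. A
vertex is a $0/1$ vector with at most $s$ ones, and there the value is at most
$\beta(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ballslow}]
Let $n_i$ be the number of jobs on $M_i$. Since
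$\sum_i\lfloor n_i/c\rfloor\geq2m-m=m$, we can choose $m$ disjoint \emph{cells} of
$c$ jobs, each cell lying on a single machine. Let $Z$ be the maximum number of
draws in a cell, and $\mu=\E[Z]$. The cells cover half of the jobs. Their draw
counts are therefore distributed as if $s$ balls were thrown into $m$ bins and each
ball were kept with probability $1/2$. Looking at a bin that is fullest before balls
are discarded gives $\mu\geq\beta(s)/2$.

Let $Z_r$ be the same maximum with draw $r$ ignored. Then $Z-Z_r\in\{0,1\}$, and the
difference is $1$ only if draw $r$ lies in the unique fullest cell. Hence
$\sum_r(Z-Z_r)^2\leq Z$, and the Efron--Stein inequality gives
$\E[Z^2]\leq\mu^2+\mu$.

Condition on the cell, if any, of each draw, and pick a fullest cell. Its expected
number of marked jobs is
\[
c\big(1-(1-1/c)^Z\big)\geq c\big(1-e^{-Z/c}\big)\geq\frac{cZ}{c+Z}.
\]
By the Cauchy--Schwarz inequality and the bounds above,
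\[
\E\left[\frac{cZ}{c+Z}\right]\geq\frac{c\mu^2}{\E[Z(c+Z)]}
\geq\frac{c\mu}{c+\mu+1}\geq\frac{c\,\beta(s)}{2c+\beta(s)+2}
\geq\frac{\min\{c,\beta(s)\}}{5}.
\qedhere
\]
\end{proof}

\end{document}
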